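# Sharp Bounds on the Runtime of Episodes Stitched from State-Space Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning problem with a random time horizon can be described by its trajectories or by the distribution of its individual transitions. The second description is known to retain the expected runtime. We ask how much more it retains: if new episodes are stitched together from stored transitions, how long can they last? We give sharp answers that depend only on the law of the original runtime $N$. The variance grows by at most $\frac13\mathbb E[N(N+1)(N+2)]$, and the $q$-th moment is guaranteed to be finite exactly when $N$ has a finite moment of order $2q-1$. A geometric tail $e^{-an}$ can turn into a stretched exponential tail $\exp(-(\kappa+o(1))t^{1/3})$, whose worst possible constant is $\kappa=\frac32(\pi^2a/4)^{2/3}$. We also find the constant for every tail of Weibull type. These results give the sharp asymptotic number of sweeps needed by value iteration on state-space samples.

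## 1. Introduction

In episodic reinforcement learning a policy is judged by its expected return

$$J=\mathbb E\Big[\sum_{n=0}^N r(S_n,A_n)\Big],$$

where the runtime $N$ may depend on the states $S_n$ and actions $A_n$. Ribera Borrell, Richter and Schütte (2025) develop two perspectives on this quantity. The trajectory perspective averages over episodes. The state-space perspective averages over single experiences, as one does when sampling from a replay memory. They observe that the latter discards information about the runtime, and they show that the factor $\mathbb E[N+1]$ restores what is needed for the return and its gradient.

This raises the question of what happens to the rest of the runtime distribution. The stored transitions define a dynamics of their own, in which we repeatedly draw a transition that starts where the previous one ended. Bootstrapped value estimates and stationary policies cloned from data both follow this *stitched* dynamics. Its runtime $\widetilde N$ has the same mean as $N$. However, pieces of short episodes can be joined into loops that no original episode contains. **How large can $\widetilde N$ be, given only the law of $N$?**

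We answer this question for general state spaces and arbitrary dependence within episodes. Our results are the following.

- We determine the largest possible variance of $\widetilde N$ exactly, for every law of $N$.
- We show that the largest possible value of $\mathbb E[(\widetilde N+1)^q]$ is comparable to $\mathbb E[(N+1)^{2q-1}]$, with constants depending only on $q$.
- As our main result, we determine the heaviest possible tail of $\widetilde N$, including the constant in the exponent, whenever $-\log\mathbb P(N\ge n)\sim an^b$. The example that maximizes the variance is not extremal here.
- We deduce that value iteration with a trajectory-dependent geometric horizon can need order $\log^3(1/\varepsilon)$ sweeps to reach accuracy $\varepsilon$, and we find the optimal constant. With a discount factor the order is $\log(1/\varepsilon)$.

### 1.1. Related work

Replacing a history-dependent policy by a memoryless one with the same visitation frequencies is a classical idea (Derman and Strauch, 1966; Altman, 1999). The work closest to our question is Laroche, Tachet des Combes and Buckman (2022). They prove that occupancy measures are preserved in general spaces and without discounting, and they apply this to replay buffers. They also give an example in which a deterministic episode length becomes geometric. We are not aware of earlier bounds on the higher moments or the tail of the new runtime in terms of the law of the old one. The link between temporal-difference learning and the Markov chain fitted to the data goes back to Sutton (1988).

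The original process can be viewed as a lift of the stitched one. Chen, Lovász and Pak (1999) show that lifting reduces a mixing time at most to roughly its square root. For later comparisons between a process and its collapse, see Apers, Ticozzi and Sarlette (2017) and Eberle and Lörler (2026). The same quadratic scale appears here, but we study the distribution of an unbounded absorption time and obtain exact constants. Bounded runtimes can be treated with known operator inequalities, see Remark 2.7.

Several of our tools are borrowed. Writing a nonreversible Dirichlet form as a sum over paths or cycles is standard, see Mathieu (2006). Weak Poincaré inequalities turn such forms into subgeometric rates (Röckner and Wang, 2001; Andrieu, Lee, Power and Wang, 2023). To reach the optimal constant we instead differentiate an $L^p$ norm with a moving exponent. This device is due to Gross (1975), and Bakry, Concordet and Ledoux (1997) used it for optimal heat kernel bounds. The exponent $1/3$ is familiar from random walks among traps (Donsker and Varadhan, 1979), although our constant differs from the one in that problem.

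### 1.2. Outline of the article

Section 2 defines stitched episodes. Sections 2.1 and 2.2 bound their moments and tails, and Section 2.3 treats value iteration. Section 3 describes the two extremal examples, and Section 4 lists open questions. The proofs are in Appendix B.

## 2. Episodes stitched from state-space samples

An *episode* is a random finite sequence $X_0,\dots,X_N$ in a standard Borel space $\mathcal X$. We think of $X_n$ as the part of $(S_n,A_n)$ that is stored. No Markov property is required. We write $L=N+1$ and assume throughout that $Z:=\mathbb E[L]<\infty$.

Let $\rho_0$ be the law of $X_0$. The unnormalized state-space distribution $\eta$ and the transition kernel $P$ are defined by

$$\eta(\mathrm dx)=\mathbb E\Big[\sum_{n=0}^N\delta_{X_n}(\mathrm dx)\Big],\qquad \eta(\mathrm dx)P(x,\mathrm dy)=\mathbb E\Big[\sum_{n=0}^{N-1}\delta_{X_n}(\mathrm dx)\,\delta_{X_{n+1}}(\mathrm dy)\Big].$$

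The missing mass $1-P(x,\mathcal X)$ is the fraction of visits to $x$ at which an episode ended. The *stitched episode* $\widetilde X_0,\dots,\widetilde X_{\widetilde N}$ is the Markov chain that starts from $\rho_0$, moves according to $P$ and stops with the missing probability. We put

$$\widetilde L=\widetilde N+1,\qquad W(t)=\mathbb E\big[(\widetilde L-t)^+\big],\quad t\ge0.$$

**Remark 2.1 (When stitching changes the episode).** If $X$ is a time-homogeneous Markov chain stopped on a target set, then $\widetilde X$ and $X$ have the same law. The laws can differ in three common situations, all of which our setting covers.

- The memory pools several policies, or the policy depends on the history. With $X_n=S_n$, the stitched episode follows the stationary policy that copies the observed action frequencies.
- Only part of the state is stored, or states are aggregated.
- The memory is finite. The episode law is then the empirical law of the stored episodes.

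The next lemma is essentially known (Laroche et al., 2022). We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\eta)$.

**Lemma 2.2 (Stitching preserves expectations).** We have $\sum_{k\ge0}\rho_0P^k=\eta$. In particular, $\mathbb E[\widetilde N]=\mathbb E[N]$, and $W(t)=\langle1,P^t1\rangle$ for all integers $t\ge0$.

### 2.1. Variance and higher moments

For a bounded reward $r:\mathcal X\to\mathbb R$, let $G_n=\sum_{m=n}^Nr(X_m)$ be the return from step $n$ onward, so that $G_{N+1}=0$. Let $\overline G$ be the average of $G_0,\dots,G_{N+1}$, and let $\widetilde G$ be the total return of the stitched episode.

**Proposition 2.3 (Variance of the stitched runtime and return).** If $\mathbb E[N^3]<\infty$, then

$$\operatorname{Var}(\widetilde N)\le\operatorname{Var}(N)+\tfrac13\,\mathbb E[N(N+1)(N+2)].\tag{1}$$

More generally, for every bounded reward,

$$\mathbb E[\widetilde G^2]\le4\,\mathbb E\Big[\sum_{n=0}^{N+1}(G_n-\overline G)^2\Big]-\mathbb E\Big[\sum_{n=0}^Nr(X_n)^2\Big].\tag{2}$$

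For every such law of $N$, both bounds are equalities for the corridor of Section 3.1.

Thus two moments of $\widetilde N$ require three moments of $N$. The general relation is as follows.

**Proposition 2.4 (Moments of the stitched runtime).** For every real $q\ge1$,

$$\mathbb E[\widetilde L^q]\le\Gamma(q+1)\,e^{q-1}\,\mathbb E[L^{2q-1}].$$

Conversely, there is $c_q>0$ such that the corridor satisfies $\mathbb E[\widetilde L^q]\ge c_q\,\mathbb E[L^{2q-1}]$ for every law of $N$.

### 2.2. Tails of the stitched runtime

Both the moment bound and our tail bound follow from one nonasymptotic inequality. For $u\in(0,1)$ and an integer $\ell\ge1$, define

$$\lambda_u(\ell)=1-\max\Big\{\sum_{i=1}^{\ell-1}y_i^{1-u}y_{i+1}^u:\ y_i\ge0,\ \sum_{i=1}^\ell y_i=1\Big\}\in[0,1].$$

**Proposition 2.5 (Interpolation bound).** Let $t>0$, and let $\tau:(0,1)\to(0,\infty)$ be continuous with $\int_0^1\tau(u)\,\mathrm du=t$. Then

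$$\log W(t)\le\int_0^1\log\mathbb E\big[L\,e^{-\tau(u)\lambda_u(L)}\big]\,\mathrm du.\tag{3}$$

The right-hand side involves only the law of $N$. Optimizing over $\tau$ gives our main result.

**Theorem 2.6 (Heaviest possible tail).** Fix a law of $N$ with $-\log\mathbb P(N\ge n)\sim an^b$, where $a,b>0$. Put

$$\alpha=\frac b{b+2},\qquad I_b=\int_0^1\big(u(1-u)\big)^{b/2}\,\mathrm du,\qquad\kappa=\Big(1+\frac b2\Big)\Big(\frac{4\pi^2}b\Big)^{\alpha}(aI_b)^{1-\alpha}.$$

(i) Every episode with this runtime law satisfies

$$\limsup_{t\to\infty}\,t^{-\alpha}\log\mathbb P(\widetilde N\ge t)\le-\kappa.$$

(ii) The swing of Section 3.2 has exactly this runtime law and satisfies

$$\lim_{t\to\infty}t^{-\alpha}\log\mathbb P(\widetilde N\ge t)=-\kappa.$$

Both statements also hold with $W(t)$ in place of $\mathbb P(\widetilde N\ge t)$.

For exponential tails we have $b=1$ and $I_1=\pi/8$, and therefore

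$$\alpha=\frac13,\qquad\kappa=\frac32\Big(\frac{\pi^2a}4\Big)^{2/3}\approx2.739\,a^{2/3}.$$

**Remark 2.7 (Bounded runtimes).** Suppose that $L\le H$. Then (5) and (6) below give $|\langle f,Pf\rangle|\le\langle|f|,P|f|\rangle\le\cos(\frac\pi{H+1})\langle f,f\rangle$ for complex $f$. This is an instance of the numerical radius bound of Haagerup and de la Harpe (1992). Berger's power inequality (see Pearcy, 1966) states that the numerical radius $w$ satisfies $w(P^t)\le w(P)^t$. Hence $W(t)\le Z\cos^t(\frac\pi{H+1})$ for integer $t$, so bounded runtimes give exponential tails.

### 2.3. Value iteration with random time horizons

Consider policy evaluation by repeated exact regression on state-space samples. Starting from $Q_0=0$, let $Q_{t+1}$ minimize

$$\mathbb E\Big[\sum_{n=0}^N\big(Q(X_n)-r(X_n)-Q_t(X_{n+1})\big)^2\Big]$$

over all functions $Q$, where $Q_t(X_{N+1}):=0$. After $t$ sweeps, the estimate of $J=\mathbb E[G_0]$ is $J_t=\mathbb E[Q_t(X_0)]$. Let $T(\varepsilon)$ be the least $t$ such that $|J-J_t|\le\varepsilon$ for all rewards with $|r|\le1$.

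**Corollary 2.8 (Number of sweeps).** We have $\sup_{|r|\le1}|J-J_t|=W(t)$, and the time penalty $r\equiv-1$ attains the supremum. If $\mathbb P(N\ge n)=\gamma^n$ with $\gamma\in(0,1)$, then, as $\varepsilon\to0$,

$$T(\varepsilon)\le\Big(\frac{128}{27\pi^4}+o(1)\Big)\frac{\log^3(1/\varepsilon)}{\log^2(1/\gamma)}.$$

The swing attains this bound asymptotically.

Discounting is equivalent to stopping at an *independent* geometric time, as recalled by Ribera Borrell et al. (2025). In that case $P1=\gamma$, whatever part of the state is stored, and so $T(\varepsilon)\sim\log(1/\varepsilon)/\log(1/\gamma)$. The corollary gives the exact worst-case cost of dropping independence while keeping the law of the horizon.

## 3. Extremal examples

Both examples can be built for a prescribed law of $N$. In each of them, the full state has a random initial value and evolves deterministically until it hits a target set. The memory records the position but not the velocity.

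### 3.1. A corridor traversed in both directions

Draw $L$ and toss a fair coin. According to its outcome, set $X_n=(L,n+1)$ or $X_n=(L,L-n)$ for $0\le n<L$. The agent thus walks straight through a corridor of $L$ cells, in one direction or the other. Given $L=\ell$, the stitched episode is a simple symmetric random walk on $\{1,\dots,\ell\}$ that starts at an end and stops on leaving.

The corridor maximizes the variance, but it does not have the heaviest tail. Given $L=\ell$, the matrix $P$ is symmetric with norm $\cos(\frac\pi{\ell+1})$. Hence $W(t)\le\mathbb E[L\cos^t(\frac\pi{L+1})]$. Under the assumption of Theorem 2.6, the termwise estimate used in its proof gives

$$\limsup_{t\to\infty}t^{-\alpha}\log W(t)\le-\kappa_0,\qquad\kappa_0=\min_{x>0}\Big(ax^b+\frac{\pi^2}{2x^2}\Big).$$

We have $\kappa/\kappa_0=(2^bI_b)^{1-\alpha}<1$. For $b=1$, the number $\kappa_0\approx3.218\,a^{2/3}$ is the classical one-dimensional trapping constant, and $\kappa/\kappa_0=(\pi/4)^{2/3}$.

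### 3.2. A swing with random amplitude

To get a heavier tail, we let the stitched chain pass between episodes of different lengths. Put $d_n=-\log\mathbb P(N\ge n)$. Draw a standard exponential variable $Y$ and define $L$ by $d_{L-1}\le Y<d_L$. Then $L-1$ has the prescribed law. Set

$$X_n=Y+2\log\sin\Big(\frac{\pi(n+1)}{L+1}\Big),\qquad0\le n<L.\tag{4}$$

Thus $e^{X_n/2}$ is the displacement of a harmonic oscillator during half a period. Swings with larger amplitude are rarer and slower.

Stitching can join the top of one swing to the rising part of a larger one. The chain can therefore climb gradually into the region of slow episodes and descend again, using up time in both directions. The proof shows that such paths attain the constant $\kappa$.

## 4. Conclusion and outlook

The state-space perspective preserves the mean runtime, and the law of the original runtime limits how much the rest of the distribution can grow. We have determined this limit exactly for the variance and for the logarithmic asymptotics of Weibull-type tails, and up to constants for all moments.

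The optimal constant in Proposition 2.4 remains open for general $q$. Our extremal examples also reveal the runtime in their hidden initial state, so it would be interesting to find the sharp bounds when the expected remaining time is uniformly bounded. Finally, Corollary 2.8 concerns exact regression, and we have not studied the additional error of stochastic updates.

## Appendix A. Notation and setting

All functions are measurable, and we use the convention $f(X_{-1})=f(X_{N+1})=0$. The kernel $P$ exists by disintegration. Its definition gives

$$\eta=\rho_0+\eta P,\qquad\langle g,Pf\rangle=\mathbb E\Big[\sum_{n=0}^Ng(X_n)f(X_{n+1})\Big].$$

In particular, $\rho_0P^k\le\eta$ for all $k$, so the law of the stitched episode does not depend on the version of $P$. Expanding the squares shows that, for real $f\in L^2(\eta)$,

$$\mathcal E(f):=\langle f,f-Pf\rangle=\frac12\,\mathbb E\Big[\sum_{n=0}^{N+1}\big(f(X_n)-f(X_{n-1})\big)^2\Big].\tag{5}$$

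We will use the discrete Wirtinger inequality (Fan, Taussky and Todd, 1955). For real $g_0,\dots,g_{\ell+1}$ with $g_0=g_{\ell+1}=0$, it states that

$$\sum_{i=0}^\ell(g_{i+1}-g_i)^2\ge2\lambda(\ell)\sum_{i=1}^\ell g_i^2,\qquad\lambda(\ell):=1-\cos\frac\pi{\ell+1}.\tag{6}$$

Note that $\lambda(\ell)\ge4/(\ell+1)^2\ge\ell^{-2}$ and $\lambda(\ell)\sim\pi^2/(2\ell^2)$.

## Appendix B. Proofs and additional statements

*Proof of Lemma 2.2.* Iterating $\eta=\rho_0+\eta P$ gives

$$\eta=\sum_{k<t}\rho_0P^k+\eta P^t.\tag{7}$$

The functions $P^t1$ decrease to a limit $g$ with $Pg=g$, so $\mathcal E(g)=0$. By (5), $g$ vanishes along almost every episode, and hence $\eta$-almost everywhere. The mass $\langle1,P^t1\rangle$ of the last term in (7) therefore tends to zero, which proves the first claim. Taking total masses now gives

$$\langle1,P^t1\rangle=\sum_{k\ge t}\mathbb P(\widetilde L>k)=W(t).$$

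The case $t=0$ is the equality of means. ∎

*Proof of Proposition 2.3.* Put $D=\mathbb E[\sum_{n=0}^{N+1}(G_n-\overline G)^2]$. For bounded $v$, summation by parts gives

$$\langle r,v\rangle=\mathbb E\Big[\sum_{n=0}^{N+1}(G_n-\overline G)\big(v(X_n)-v(X_{n-1})\big)\Big].\tag{8}$$

We could subtract $\overline G$ because the increments of $v$ sum to zero. By Cauchy–Schwarz and (5), $\langle r,v\rangle^2\le2D\,\mathcal E(v)$.

Take $v=\sum_k\beta^kP^kr$ with $\beta\in(0,1)$. Then

$$\langle r,v\rangle=\langle v-\beta Pv,v\rangle=(1-\beta)\langle v,v\rangle+\beta\mathcal E(v)\ge\beta\mathcal E(v).$$

Combining the two inequalities yields

$$\sum_{k\ge0}\beta^k\langle r,P^kr\rangle\le2D/\beta.\tag{9}$$

For $r\equiv1$ we have $D=\mathbb E[L(L+1)(L+2)]/12$. Letting $\beta\uparrow1$ gives

$$\tfrac12\mathbb E[\widetilde L(\widetilde L+1)]=\sum_{k\ge0}W(k)\le\tfrac16\mathbb E[L(L+1)(L+2)].$$

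Since $\mathbb E[\widetilde L]=\mathbb E[L]$, this is (1).

For general $r$, the terms in (9) are dominated by the summable sequence $\|r\|_\infty^2W(k)$. The Markov property and Lemma 2.2 give

$$\mathbb E[\widetilde G^2]=2\sum_{k\ge0}\langle r,P^kr\rangle-\langle r,r\rangle,$$

and (2) follows by letting $\beta\uparrow1$.

For the corridor, condition on $L=\ell$ and take $v=\sum_kP^kr$. Along either of the two episodes, the equation $v-Pv=r$ reads

$$2v(X_n)-v(X_{n-1})-v(X_{n+1})=2(G_n-G_{n+1}).$$

Since the increments sum to zero, $v(X_n)-v(X_{n-1})=2(G_n-\overline G)$. Then (8) gives $\langle r,v\rangle=2D$, and averaging over $\ell$ proves equality in both bounds. ∎

*Proof of Proposition 2.5.* For $s\ge0$, let

$$f_s=e^{-s}\sum_{k\ge0}\frac{s^k}{k!}P^k1.$$

Then $e^{-s}\le f_s\le1$, and $\partial_sf_s=Pf_s-f_s$ in the supremum norm. The number $\langle1,f_t\rangle$ is the average of the convex function $W$ under a Poisson law of mean $t$. Hence $W(t)\le\langle1,f_t\rangle$.

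For $u\in(0,1]$, write

$$s(u)=\int_0^u\tau(v)\,\mathrm dv,\qquad f=f_{s(u)},\qquad F(u)=u\log\int f^{1/u}\,\mathrm d\eta,\qquad y=\frac{f^{1/u}}{\int f^{1/u}\,\mathrm d\eta}.$$

The function $F$ is continuous on $(0,1]$, with $F(u)\le u\log Z$ and $F(1)\ge\log W(t)$. Since $f$ is bounded away from zero and $\eta$ is finite, we may differentiate under the integral. Using that $y^u$ is a constant multiple of $f$, we obtain

$$F'(u)=-\int y\log y\,\mathrm d\eta-\tau(u)\big(1-\langle y^{1-u},P(y^u)\rangle\big).$$

Applying the definition of $\lambda_u$ within each episode gives

$$\langle y^{1-u},P(y^u)\rangle=\mathbb E\Big[\sum_{n=0}^{N-1}y(X_n)^{1-u}y(X_{n+1})^u\Big]\le1-\mathbb E\Big[\lambda_u(L)\sum_{n=0}^Ny(X_n)\Big].$$

The weights $y(X_n)$ define a probability measure on pairs consisting of an episode and an index $n\le N$. By Jensen's inequality for this measure,

$$F'(u)\le\mathbb E\Big[\sum_{n=0}^Ny(X_n)\log\frac{e^{-\tau(u)\lambda_u(L)}}{y(X_n)}\Big]\le\log\mathbb E\big[Le^{-\tau(u)\lambda_u(L)}\big].$$

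The last expression lies between $\log Z-\tau(u)$ and $\log Z$, so it is integrable. Integrating over $(\varepsilon,1)$ and letting $\varepsilon\downarrow0$ proves (3). ∎

**Lemma B.1 (Estimates for a single episode).** Let $u\in(0,1)$ and $m(u)=2\min(u,1-u)$. Then

$$\lambda_u(\ell)\ge m(u)\lambda(\ell)\quad\text{for all }\ell,\qquad\liminf_{\ell\to\infty}\ell^2\lambda_u(\ell)\ge2\pi^2u(1-u).$$

*Proof.* Take a maximizer $y$ in the definition of $\lambda_u(\ell)$. Put $g_i=\sqrt{y_i}$ and $g_0=g_{\ell+1}=0$. Then

$$\lambda_u(\ell)=\sum_{i=0}^\ell\Phi(g_i,g_{i+1}),\qquad\Phi(v,w)=(1-u)v^2+uw^2-v^{2-2u}w^{2u}.$$

For $u\le1/2$, the weighted inequality between arithmetic and geometric means gives

$$\Phi(v,w)-u(v-w)^2=(1-2u)v^2+2u\,vw-(v^2)^{1-2u}(vw)^{2u}\ge0.$$

By symmetry, $\Phi(v,w)\ge\frac12m(u)(v-w)^2$ for all $u$. This scalar inequality is due to Kittaneh and Manasrah (2010). Together with (6), it proves the first claim.

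For the second claim, it suffices to consider a sequence of $\ell$ along which $\ell^2\lambda_u(\ell)$ stays bounded. The scalar inequality then gives $\max_i|g_{i+1}-g_i|=O(1/\ell)$. Let $\hat g_i=(g_i-\ell^{-3/4})^+$. The Euclidean norm of $\hat g$ is at least $1-\ell^{-1/4}$.

If $\hat g_i$ or $\hat g_{i+1}$ is positive, then $g_{i+1}/g_i=1+O(\ell^{-1/4})$. The function $\Phi$ is nonnegative and homogeneous of degree two, and $\Phi(1,1+z)=2u(1-u)z^2+O(|z|^3)$. Therefore, uniformly in $i$,

$$\Phi(g_i,g_{i+1})\ge\big(2u(1-u)-o(1)\big)(\hat g_{i+1}-\hat g_i)^2.$$

Summing over $i$ and applying (6) to $\hat g$ proves the second claim. ∎

*Proof of Proposition 2.4.* The case $q=1$ is Lemma 2.2, so let $q>1$. Put $\Psi(s)=\mathbb E[Le^{-s/L^2}]$ and note that $\int_0^1\log m(u)\,\mathrm du=-1$. We apply (3) with $\tau\equiv t$, then Lemma B.1, and then Jensen's inequality:

$$W(t)\le e^{q-1}\exp\int_0^1\log\big(m(u)^{q-1}\Psi(m(u)t)\big)\,\mathrm du\le e^{q-1}\int_0^1m(u)^{q-1}\Psi(m(u)t)\,\mathrm du.$$

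Substituting $s=m(u)t$ gives

$$\mathbb E[\widetilde L^q]=q(q-1)\int_0^\infty t^{q-2}W(t)\,\mathrm dt\le q(q-1)e^{q-1}\int_0^\infty s^{q-2}\Psi(s)\,\mathrm ds=\Gamma(q+1)e^{q-1}\mathbb E[L^{2q-1}].$$

For the converse, condition the corridor on $L=\ell$. Then $\mathbb E[\widetilde L]=\ell$, and equality in (1) gives $\mathbb E[\widetilde L^2]\ge\ell^3/3$. If $q\ge2$, Jensen's inequality under the size-biased law of $\widetilde L$ gives $\mathbb E[\widetilde L^q]\ge\ell(\ell^2/3)^{q-1}$. If $q<2$, we use

$$\mathbb E[\widetilde L^2]^2\le\mathbb E[\widetilde L^q]\,\mathbb E[\widetilde L^{4-q}].$$

By the upper bound just proved, the last factor is at most a constant times $\ell^{7-2q}$. In both cases $\mathbb E[\widetilde L^q]\ge c_q\ell^{2q-1}$, and we average over $\ell$. ∎

For the proof of Theorem 2.6 we abbreviate

$$\nu=\frac2b,\qquad p=1+\nu=\frac1\alpha,\qquad B=2\pi^2a^\nu,\qquad h(u)=\big(u(1-u)\big)^{1/\nu},\qquad K=\Big(\frac{\nu B}{I_b}\Big)^{1/p}.$$

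With this notation, $\int_0^1h=I_b$ and $\kappa=(1+1/\nu)KI_b$. By monotonicity, it suffices to consider integer $t$.

*Proof of Theorem 2.6 (i).* We use (3) with $\tau=th/I_b$. Fix $u\in(0,1)$ and $\varepsilon\in(0,1)$. By the tail assumption and Lemma B.1, all sufficiently large $\ell$ satisfy

$$\ell^3\,\mathbb P(L=\ell)\le e^{-(1-\varepsilon)a\ell^b},\qquad\lambda_u(\ell)\ge(1-\varepsilon)B\,h(u)^\nu(a\ell^b)^{-\nu}.$$

The contribution of such an $\ell$ to $\mathbb E[Le^{-\tau(u)\lambda_u(L)}]$ is therefore at most

$$\ell^{-2}\exp\Big(-(1-\varepsilon)\min_{x>0}\Big[x+\frac{tB\,h(u)^p}{I_b}x^{-\nu}\Big]\Big).$$

The minimum is attained at $x=Kh(u)t^\alpha$ and equals $(1+1/\nu)Kh(u)t^\alpha$. The finitely many remaining $\ell$ have $\lambda_u(\ell)>0$, so their contributions decay exponentially in $t$. Summing over $\ell$ and letting $\varepsilon\downarrow0$ gives

$$\limsup_{t\to\infty}t^{-\alpha}\log\mathbb E\big[Le^{-\tau(u)\lambda_u(L)}\big]\le-(1+1/\nu)Kh(u).$$

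For $t\ge1$, the expressions on the left are bounded above by $\log Z$. The reverse Fatou lemma and (3) now yield $\limsup t^{-\alpha}\log W(t)\le-\kappa$. Finally, $\mathbb P(\widetilde N\ge t)\le W(t)$. ∎

The lower bound requires the following description of the stitched swing.

**Lemma B.2 (One step of the stitched swing).** Consider (4) under the assumption of Theorem 2.6. For large $x$, the density of $\eta$ is at least $e^{-x}$. There is a version of $P$ whose increments $\Delta=y-x$ are bounded in modulus by $\log4$ and which satisfies, as $x\to\infty$ and uniformly in $u\in[0,1]$,

$$M(x,u):=\int e^{u\Delta}P(x,\mathrm dy)=1-\big(u(1-u)+o(1)\big)Bx^{-\nu},\tag{10}$$

$$\int\Delta e^{u\Delta}P(x,\mathrm dy)=\big(2u-1+o(1)\big)Bx^{-\nu},\qquad\int\Delta^2e^{u\Delta}P(x,\mathrm dy)=O(x^{-\nu}).\tag{11}$$

*Proof.* **The kernel.** Write $\omega_\ell=\pi/(\ell+1)$ and

$$\mathcal I(x)=\big\{(\ell,i):\ 1\le i\le\ell,\ \ d_{\ell-1}\le x-2\log\sin(i\omega_\ell)<d_\ell\big\}.$$

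Changing variables from $Y$ to $X_{i-1}$ shows that $\eta$ has density $e^{-x}\sum_{\mathcal I(x)}\sin^2(i\omega_\ell)$. It also gives the following version of $P$. Choose $(\ell,i)\in\mathcal I(x)$ with probability proportional to $\sin^2\phi$, where $\phi=i\omega_\ell$, and put

$$R=\frac{\sin(\phi+\omega_\ell)}{\sin\phi}-1=\cos\omega_\ell-1+\sin\omega_\ell\cot\phi.$$

If $i=\ell$, then $R=-1$ and the chain stops. Otherwise it moves by $\Delta=2\log(1+R)$. If $\mathcal I(x)$ is empty, we let the chain stop.

For $i<\ell$, the two sines in the ratio are at least $\sin\omega_\ell$ and differ by at most $\sin\omega_\ell$. Hence $1+R\in[1/2,2]$, which bounds the increments. In all cases, $|R|\le\min(1,\omega_\ell/\sin\phi)$.

**Equidistribution of the phase.** Let $n_x=(x/a)^{1/b}$. Since $\sin(i\omega_\ell)\ge1/\ell$, every length that occurs in $\mathcal I(x)$ belongs to the finite set

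$$\mathcal L(x)=\{\ell:\ d_{\ell-1}-2\log\ell\le x<d_\ell\}.$$

As $d_\ell\sim a\ell^b$, the elements of this set are uniformly $(1+o(1))n_x$. In particular, there are $o(n_x)$ of them.

For $x\ge0$, the sets

$$U_\ell=\{\phi\in(0,\pi):\ d_{\ell-1}\le x-2\log\sin\phi<d_\ell\}$$

partition $(0,\pi)$, and each is a union of at most two intervals. If $\phi\in U_\ell$ and $\ell\notin\mathcal L(x)$, then $d_\ell>x$ and $\sin\phi<1/\ell$. Thus the sets with $\ell\in\mathcal L(x)$ cover all of $(0,\pi)$ except for a set of length $o(1)$.

For an interval $V\subset(0,\pi)$, the number of $i$ with $i\omega_\ell\in V\cap U_\ell$ is $|V\cap U_\ell|/\omega_\ell+O(1)$. Summing over $\mathcal L(x)$ gives

$$\#\{(\ell,i)\in\mathcal I(x):\ i\omega_\ell\in V\}=n_x\big(|V|/\pi+o(1)\big).\tag{12}$$

Consequently, the sums of $\sin^2\phi$ and of $\cos^2\phi$ over $\mathcal I(x)$ are both asymptotic to $n_x/2$. This proves the bound on the density.

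**Moments of a step.** Put $\omega=\pi/n_x$, so that $2\omega^2=Bx^{-\nu}$. The map $i\mapsto\ell+1-i$ preserves $\mathcal I(x)$ and the weights, and it changes the sign of $\cot\phi$. Terms that are odd in $\cot\phi$ therefore cancel. Moreover, $\mathbb E[\cot^2\phi]=\sum\cos^2\phi/\sum\sin^2\phi\to1$. It follows that

$$\mathbb E[R]=\big(-\tfrac12+o(1)\big)\omega^2,\qquad\mathbb E[R^2]=(1+o(1))\omega^2.$$

For the third moment, we have

$$\mathbb E[|R|^3]\le\frac{\sum_{\mathcal I(x)}\omega_\ell^2\min(1,\omega_\ell/\sin\phi)}{\sum_{\mathcal I(x)}\sin^2\phi}=o(\omega^2).$$

Indeed, by (12) the pairs with $\sin\phi\le\varepsilon$ form a fraction $O(\varepsilon)+o(1)$ of all pairs, and on the other pairs the minimum tends to zero.

Finally, uniformly in $u\in[0,1]$ and $1+R\in[1/2,2]$, Taylor's formula gives

$$e^{u\Delta}=1+2uR+u(2u-1)R^2+O(|R|^3),$$

$$\Delta e^{u\Delta}=2R+(4u-1)R^2+O(|R|^3),\qquad\Delta^2e^{u\Delta}=O(R^2).$$

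These estimates remain true on stopping if the left-hand sides are replaced by zero, since then $|R|=1$. Taking expectations proves (10) and (11). ∎

*Proof of Theorem 2.6 (ii).* We tilt the stitched chain so that it first climbs and then descends.

**The tilted chain.** Define the continuous decreasing function $u:[0,1]\to[0,1]$ by $\int_{u(s)}^1h(v)\,\mathrm dv=sI_b$. Put $u_k=u(k/t)$, so that $u_0=1$ and $u_t=0$. Fix $\delta>0$. Since $(h^p)'(v)=(p/\nu)(1-2v)h(v)$, we have

$$z(s):=\delta+pB\int_0^s\big(2u(\sigma)-1\big)\,\mathrm d\sigma=\delta+K^ph(u(s))^p\in[\delta,\delta+K^p].$$

Under a new law $\mathbb Q$, let $x_0$ be uniform on $[(\delta t)^\alpha,(\delta t)^\alpha+1]$. At step $k<t$, let the chain move with the probability kernel

$$\frac{e^{u_k(y-x)}P(x,\mathrm dy)}{M(x,u_k)}.$$

We freeze the chain when $x_k^p/t$ first leaves $[\delta/2,\delta+K^p+1]$. By Lemma B.2, this law is well defined for large $t$.

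**A law of large numbers.** Before the chain is frozen, $x_k$ has order $t^\alpha$. Since its increments $\Delta$ are bounded,

$$x_{k+1}^p-x_k^p=p\,x_k^\nu\Delta+O(x_k^{\nu-1}\Delta^2).$$

By (10) and (11), this difference has conditional mean $pB(2u_k-1)+o(1)$ and conditional second moment $O(x_k^\nu)=o(t)$, uniformly in $k$. The martingale part of $x_k^p$ therefore has variance $o(t^2)$ at time $t$.

Doob's inequality and Riemann summation show that $|x_k^p/t-z(k/t)|$ tends to zero in probability, uniformly up to and including the freezing time. Since $z$ stays strictly inside the allowed interval, the probability of freezing tends to zero. Hence there are numbers $\varepsilon_t\to0$ such that the event

$$\Omega_t=\Big\{\max_{k\le t}\big|x_k^p/t-z(k/t)\big|\le\varepsilon_t\Big\}$$

satisfies $\mathbb Q(\Omega_t)\to1$. For large $t$, the chain is never frozen on $\Omega_t$.

**The likelihood ratio.** By Lemma 2.2, $W(t)$ is the total mass of $\eta(\mathrm dx_0)\prod_{k<t}P(x_k,\mathrm dx_{k+1})$. The density bound in Lemma B.2 gives

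$$W(t)\ge\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\Omega_t}\exp\Big(-x_0-\sum_{k<t}u_k(x_{k+1}-x_k)+\sum_{k<t}\log M(x_k,u_k)\Big)\Big].$$

We evaluate the exponent uniformly on $\Omega_t$. Summation by parts gives

$$x_0+\sum_{k<t}u_k(x_{k+1}-x_k)=\sum_{k=1}^t(u_{k-1}-u_k)x_k=t^\alpha\Big(\int_0^1\big(\delta+K^ph(v)^p\big)^{1/p}\,\mathrm dv+o(1)\Big).$$

Next we use (10), the substitution $v=u(s)$ and the identity $v(1-v)h(v)=h(v)^p$ to get

$$-\sum_{k<t}\log M(x_k,u_k)=t^\alpha\Big(\frac B{I_b}\int_0^1h(v)^p\big(\delta+K^ph(v)^p\big)^{-\nu/p}\,\mathrm dv+o(1)\Big).$$

Apart from the $o(1)$ terms, the first bracket is at most $\delta^{1/p}+KI_b$ and the second is at most $BK^{-\nu}=KI_b/\nu$. Therefore

$$\liminf_{t\to\infty}t^{-\alpha}\log W(t)\ge-\kappa-\delta^{1/p}.$$

Letting $\delta\downarrow0$ and using part (i), we obtain $t^{-\alpha}\log W(t)\to-\kappa$.

This limit implies $W(2t)=o(W(t))$. The inequalities

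$$\frac{W(t)-W(2t)}t\le\mathbb P(\widetilde N\ge t)\le W(t)$$

then give the same limit for the tail probability. ∎

*Proof of Corollary 2.8.* The least-squares minimizer is $Q_{t+1}=r+PQ_t$, so $Q_t=\sum_{k<t}P^kr$. By (7), $J-J_t=\langle1,P^tr\rangle$. For $|r|\le1$, this has modulus at most $W(t)$, with equality when $r\equiv-1$.

Now apply Theorem 2.6 with $b=1$ and $a=\log(1/\gamma)$. It gives $T(\varepsilon)\le(1+o(1))\kappa^{-3}\log^3(1/\varepsilon)$, with asymptotic equality for the swing. Since $\kappa^3=27\pi^4a^2/128$, this is the stated bound. ∎
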